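# Boundaries of Attraction Domains of Newton-Type Methods for Constrained Equations: Cusps and the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract** For constrained equations, we locate asymptotically the boundary between starting points from which the Levenberg–Marquardt and LP-Newton methods converge to a given critical solution, and those from which they converge to other solutions. We assume that the critical solution lies on a flat branch of solutions along which the equation mapping is affine, and that conditions of 2-regularity and interior feasibility hold. Starting points are taken in a wedge around the branch, close enough to the null space of the Jacobian. The boundary is then asymptotic to a cusp with explicit exponent and coefficient. Outside the cusp, the iterates converge to the critical solution with the familiar ratio 1/2, while inside they converge to other solutions. From every point of the boundary there starts a sequence converging to the critical solution with a larger ratio, which does not depend on the problem data. For the LP-Newton method, and for the Levenberg–Marquardt method regularized by the squared residual, the cusp is quadratic and this ratio is $(\sqrt5-1)/2$. Applications to linear complementarity problems and Lagrange systems are given.

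**Keywords** Constrained equation · Nonisolated solution · Critical solution · 2-Regularity · Domain of attraction · Levenberg–Marquardt method · LP-Newton method

**Mathematics Subject Classification** 47J05 · 90C33 · 65K15

## 1 Introduction

This paper is concerned with the competition between nonisolated solutions of a constrained equation for the iterates of Newton-type methods. Near solutions satisfying a Lipschitzian error bound, the Levenberg–Marquardt and LP-Newton methods converge fast. A critical solution, at which this bound fails, can nevertheless attract the iterates from a large domain, and convergence is then linear with ratio 1/2. For constrained equations this was established by Fischer, Izmailov, and Solodov [1]. They also remark that the neighborhoods of fast convergence shrink as the critical solution is approached, and they compute domains of attraction for several examples.

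We ask where the boundary of such a domain lies, and *what the methods do when started on it*. Neither of the two existing theories answers this. One applies in cones that stay away from the solution set, and the other in neighborhoods of noncritical solutions whose size it does not determine.

We answer both questions for critical solutions lying on a flat branch of solutions along which the equation mapping is affine. Such branches occur in linear complementarity problems and in problems with nonunique Lagrange multipliers. We assume a form of 2-regularity and the interior feasibility of a direction, and we consider starting points in a wedge around the branch that are close enough to the null space of the Jacobian.

Let $t$ and $r$ measure the displacement from the critical solution along the branch and across it, and let the regularization parameter be the residual raised to a power $\tau\in\,]1,4[$. The LP-Newton method corresponds to $\tau=2$. Our main results show that the boundary is given by

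$$r=(c+o(1))\,t^{\alpha},\qquad \alpha=\frac{\tau+2}{4-\tau},$$

with an explicit $c>0$. Every boundary point is the start of a sequence converging to the critical solution with the ratio $q$ determined by

$$q+q^{\alpha}=1 .$$

For $\tau=2$, this is the reciprocal of the golden ratio. The same number is known as the rate of Broyden's method at certain singular roots [2], where it comes from the memory of the secant update. The methods considered here have no memory. Instead, a step multiplies the two displacements by factors whose sum is nearly one, and the iterates can follow the cusp only if these factors tend to $q$ and $q^\alpha$.

Section 2 presents the methods, earlier convergence results, and our assumptions. The main results are proved in Sect. 3 and applied in Sect. 4. Section 5 lists some questions that remain open.

## 2 Preliminaries

Let $\Phi:\mathbb R^p\to\mathbb R^p$ be smooth, let $P\subset\mathbb R^p$ be closed and convex, and let $\bar u$ be a solution of

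$$\Phi(u)=0,\qquad u\in P. \tag{1}$$

By $R_P(\bar u):=\{v:\bar u+\ell v\in P\text{ for some }\ell>0\}$ we denote the radial cone to $P$ at $\bar u$.

### 2.1 Newton-Type Methods

Set $R(u,u'):=\Phi(u)+\Phi'(u)(u'-u)$. Given an iterate $u\in P$ with $\Phi(u)\ne0$, the *constrained Levenberg–Marquardt method* [3] takes as the next iterate the solution $u'$ of

$$\min\ \|R(u,u')\|^2+\|\Phi(u)\|^\tau\|u'-u\|^2\quad\text{s.t. } u'\in P,$$

where the norm is Euclidean. Throughout, $1<\tau<4$. The *LP-Newton method* [4] solves

$$\min\ \gamma\quad\text{s.t. }\ \|R(u,u')\|\le\gamma\|\Phi(u)\|^2,\quad \|u'-u\|\le\gamma\|\Phi(u)\|,\quad u'\in P,$$

where the norm is arbitrary. For this method we set $\tau:=2$. In what follows, $\|\cdot\|$ is the norm used by the method, while orthogonality is always Euclidean.

Both subproblems can be written as

$$\min\ N\big(\|R(u,u')\|,\ \mu\|u'-u\|\big)\quad\text{s.t. }u'\in P,\qquad \mu:=\|\Phi(u)\|^{\tau/2}, \tag{2}$$

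where $N$ is the Euclidean norm on $\mathbb R^2$ for the first method and the maximum norm for the second. Let $T(u)$ be the solution set of (2). On $\{u\in P:\Phi(u)\neq0\}$, the mapping $T$ has nonempty convex values, is locally bounded, and has a closed graph. If $\Phi(u)=0$, we set $T(u):=\{u\}$. A sequence of the method is any sequence with $u^{k+1}\in T(u^k)$ for all $k$.

Under the constrained Lipschitzian error bound, both methods with $\tau=2$ converge locally quadratically [3, 4]; see [5] for other exponents. Convergence with ratio 1/2 from conic neighborhoods of 2-regular null directions was shown in [6] for Newton's method, in [7] for its stabilized versions, and in [1] for constrained equations, with $\tau\ge2$ in the last two works. Weaker smoothness assumptions and more general perturbations are treated in [8–10]. To our knowledge, the transition between these two types of behavior has not been described before.

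### 2.2 The Assumptions on the Branch of Solutions

Our first assumption specifies the branch.

**(A1)** Near $\bar u$, the mapping $\Phi$ has a Lipschitz-continuous second derivative. There is a subspace $Y\ne\{0\}$ such that, near $\bar u$, $\Phi$ vanishes on $\bar u+Y$ and is affine on every translate of $Y$.

Set $H:=\Phi''(\bar u)$. By (A1), $Y\subset\ker\Phi'(\bar u)$ and $H[Y,Y]=\{0\}$. Define

$$X:=\ker\Phi'(\bar u)\cap Y^\perp,\qquad W:=(\ker\Phi'(\bar u))^\perp .$$

The other two assumptions concern a pair of unit vectors $\bar y\in Y$ and $\bar x\in X$.

**(A2)** If $x'\in X$, $y'\in Y$, and $s\in\mathbb R$ satisfy $H[\bar y,x']+H[\bar x,y']+sH[\bar x,\bar x]\in\operatorname{im}\Phi'(\bar u)$, then $s=0$ and $y'+x'$ is a multiple of $\bar y-\bar x$.

**(A3)** The vector $\bar y$ is interior to $R_P(\bar u)\cap Y$ relative to $Y$, and $\bar x+\ell\bar y\in\operatorname{int}R_P(\bar u)$ for some $\ell>0$.

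Fix a complement $Y_0$ of $\operatorname{span}\{\bar y\}$ in $Y$, and define

$$LE:=\Phi'(\bar u)w'+H[\bar y,x']+H[\bar x,y']\quad\text{for }E=(w',x',y')\in W\times X\times Y_0 .$$

Then (A2) holds if and only if

$$(s,E)\mapsto LE-sH[\bar x,\bar x]\quad\text{is injective.} \tag{3}$$

In particular, (A2) and (A3) persist under small perturbations of $(\bar y,\bar x)$. Moreover, $\operatorname{im}L$ is a hyperplane that does not depend on $Y_0$, and

$$a:=\|H[\bar y,\bar x]\|>0,\qquad \beta:=\operatorname{dist}(H[\bar x,\bar x],\operatorname{im}L)>0 .$$

Recall that $\Phi$ is *2-regular* at $\bar u$ in a direction $v$ if no nonzero $v'\in\ker\Phi'(\bar u)$ satisfies $H[v,v']\in\operatorname{im}\Phi'(\bar u)$. Assumption (A2) implies 2-regularity in the directions $\bar y+\varepsilon\bar x$ for all small $\varepsilon>0$. Indeed, every null vector can be written as $v'=s(\bar y-\varepsilon\bar x)+x'+y'$ with $x'\in X$ and $y'\in Y_0$, and

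$$H[\bar y+\varepsilon\bar x,v']=L(0,x',\varepsilon y')-s\varepsilon^2H[\bar x,\bar x]+\varepsilon H[\bar x,x'],$$

so the claim follows from (3).

If $\dim X=1$, then (A2) is *equivalent* to the existence of a 2-regular null direction. To see this, note that for $y,y'\in Y$,

$$H[y+\varepsilon\bar x,\ y'+s\bar x]=H[\bar x,\varepsilon y'+sy]+s\varepsilon H[\bar x,\bar x].$$

Thus no direction in $Y$ is 2-regular. For $\varepsilon\neq0$, both 2-regularity and (A2) say that $(y',s)\mapsto H[\bar x,y']+sH[\bar x,\bar x]$ is injective modulo $\operatorname{im}\Phi'(\bar u)$.

We end this section with some notation. Every point is decomposed as

$$u=\bar u+y+x+w,\qquad y\in Y,\ x\in X,\ w\in W,$$

and we set $n:=x+w$, $t:=\|y\|$, and $r:=\|x\|$. When $t,r>0$, we also set

$$\theta:=\frac rt,\qquad \omega:=\|w\|\Big(\frac1{rt}+\frac t{r^2}\Big).$$

Quantities associated with $u^k$, or with $u^+\in T(u)$, carry the index $k$ or $+$. The letter $C$ denotes positive constants, which may change from line to line. These constants, and those in the $O$-terms, do not depend on the point or on the small parameter $\delta$. We write $A\asymp B$ if $A\le CB$ and $B\le CA$. In the proofs of Sect. 3 we take $\bar u=0$.

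## 3 The Boundary of the Domain of Attraction

For $\delta>0$, define the wedge

$$U_\delta:=\big\{u:\ t>0,\ r>0,\ \max\{t,\ \theta,\ \omega,\ \|y/t-\bar y\|,\ \|x/r-\bar x\|\}\le\delta\big\}.$$

This set has nonempty interior. The restriction on $\omega$ keeps $u-\bar u$ close to $\ker\Phi'(\bar u)$, and it is vacuous if $\Phi'(\bar u)=0$.

Let $\alpha:=(\tau+2)/(4-\tau)>1$, and let $q\in\,]1/2,1[$ be the root of $q+q^\alpha=1$. Set $j:=2$ for the Levenberg–Marquardt method and $j:=1$ for the LP-Newton method, and define

$$\rho_*:=\Big(\frac{2q-1}{2-2q}\Big)^{1/j},\qquad c=c(\bar y,\bar x):=\Big(\frac{a^{\tau/2}}{\beta\rho_*}\Big)^{2/(4-\tau)},\qquad \nu:=\frac{\min\{\tau,4-\tau\}}2 . \tag{4}$$

We distinguish three mutually exclusive types of sequences.

**Type I.** The sequence converges to $\bar u$, the directions $(u^k-\bar u)/\|u^k-\bar u\|$ converge to an element of $\ker\Phi'(\bar u)\setminus Y$, and $\|u^{k+1}-\bar u\|/\|u^k-\bar u\|\to1/2$.

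**Type II.** The sequence converges to $\bar u$, the pairs $(y^k/t_k,x^k/r_k)$ converge to a pair $(y^*,x^*)$ satisfying (A2) and (A3), $\omega_k\to0$, and

$$\frac{r_k}{t_k^\alpha}\to c(y^*,x^*),\qquad \frac{\|u^{k+1}-\bar u\|}{\|u^k-\bar u\|}\to q,\qquad \frac{r_{k+1}}{r_k}\to1-q .$$

**Type III.** The sequence converges to a solution of (1) that lies in $\bar u+Y$ and differs from $\bar u$, and $\|\Phi(u^{k+1})\|=O(\|\Phi(u^k)\|^{1+\nu})$.

Assumptions (A1)–(A3) are in force throughout this section. We begin with feasibility.

**Lemma 3.1** *For all small $\delta>0$, it holds that $U_\delta\subset P$, and that $\bar u+y\in P$ whenever $y\in Y$, $0<t\le\delta$, and $\|y/t-\bar y\|\le\delta$.*

*Proof* By [1, Lemma 3.1], if a nonzero vector is interior to the radial cone of a convex set at $0$, then the set contains all sufficiently short vectors whose directions are close enough to that of this vector. Applying this within $Y$ to $P\cap Y$ gives the second assertion. For $u\in U_\delta$, write

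$$u=(y-\ell r\bar y)+r(\ell\bar y+n/r).$$

For small $\delta$, twice the first summand belongs to $P$ by the assertion just proved, and twice the second belongs to $P$ by (A3) and the cited lemma. Hence $u\in P$ by convexity. □

The next lemma uses the standard comparison with a nearby solution, as in [3, 4]. A weighted norm keeps track of how the error bound deteriorates near $\bar u$. Let

$$D_\delta:=\{u\in P:\ 0<t\le\delta,\ \|y/t-\bar y\|\le\delta,\ \|n\|\le\delta t\}.$$

**Lemma 3.2** *There exist $\delta_1>0$ and $\bar\xi>0$ such that every sequence of the method with $u^0\in D_{\delta_1}$ and $\|\Phi(u^0)\|\le\bar\xi\,t_0^{\alpha+1}$ is of type III.*

*Proof* Let $u\in D_{2\delta_1}$. For $n'=x'+w'\in X\oplus W$, set $|n'|_t:=\|w'\|+t\|x'\|$. We have

$$\Phi'(u)n'=L(w',tx',0)+O(\delta_1|n'|_t).$$

Hence, for small $\delta_1$, (3) gives

$$\|\Phi'(u)n'\|\asymp|n'|_t . \tag{5}$$

Set $\varphi:=\|\Phi(u)\|$ and $d:=\|n\|$. Since $\Phi(y)=0$, it holds that

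$$R(u,y)=\Phi(u)-\Phi'(u)n=O(d^2).$$

As $d^2\le2\delta_1|n|_t$, it follows that $\varphi\asymp|n|_t$ and $d\le C\varphi/t$.

Suppose that $\varphi>0$, and let $u^+\in T(u)$ and $v:=u^+-u$. By Lemma 3.1, $y$ is feasible in (2). Therefore,

$$\|R(u,u^+)\|+\mu\|v\|\le C(d^2+\mu d).$$

Since $\Phi'(y)$ vanishes on $Y$, we have $\Phi'(u)(y^+-y)=O(d\|v\|)$. From the identity

$$\Phi'(u)n^+=R(u,u^+)-R(u,y)-\Phi'(u)(y^+-y)$$

and (5), we then obtain

$$\|v\|\le C(d+d^2/\mu),\qquad |n^+|_t\le Cd\,(d+\mu+d^2/\mu).$$

Set $\xi:=\varphi/t^{\alpha+1}$, and suppose that $\xi\le1$. Using $\alpha+1=6/(4-\tau)$, $\tau>1$, and $t\le1$, we find that

$$d/t\le C\xi,\qquad \mu/t\le\xi^{\tau/2},\qquad d^2/(\mu t)\le C\xi^{(4-\tau)/2}.$$

Consequently,

$$\|v\|\le C\xi^\nu t,\qquad |n^+|_t\le C\xi^\nu\varphi,\qquad \|n^+\|\le C\xi t. \tag{6}$$

If $\xi$ is small and $u^+\in D_{2\delta_1}$, then $t/2\le t^+\le 2t$, and (6) yields $\varphi^+\le C\xi^\nu\varphi$ and $\xi^+\le\xi/2$.

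For small $\bar\xi$, induction now shows that $\xi_k\le2^{-k}\bar\xi$, that the total length of the steps is at most $C\bar\xi^\nu t_0$, and that $u^k\in D_{2\delta_1}$ and $t_0/2\le t_k\le2t_0$ for all $k$. Thus the sequence converges to a nonzero point of $Y\cap P$, and $\varphi_{k+1}=O(\varphi_k^{1+\nu})$. □

In the remaining part of the wedge, a step is governed by the single quantity

$$\rho=\rho(u):=\frac{a^{\tau/2}}\beta\,t^{(\tau+2)/2}\,r^{(\tau-4)/2}=\rho_*\Big(\frac{c\,t^\alpha}{r}\Big)^{(4-\tau)/2}.$$

Set

$$B(\rho):=\frac1{2(1+\rho^j)},\qquad \chi:=t+\omega+\rho .$$

The function $B$ is strictly decreasing, with $B(0)=1/2$ and $B(\rho_*)=1-q$.

**Lemma 3.3** *Fix $\bar\rho>0$. For all small $\delta>0$, all $u\in U_\delta$ with $\rho\le\bar\rho$, and all $u^+\in T(u)$, there is a number $b$ such that*

$$\|y^+-(1-b)y\|\le C\theta\chi t,\quad \|x^+-bx\|\le C\theta\chi r,\quad \|w^+\|\le C\chi r^2,\quad |b-\tfrac12|\le C\chi . \tag{7}$$

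*Moreover, $b-B(\rho)\to0$ as $\delta\to0$, uniformly in $u$ and $u^+$.*

*Proof* By (A1), $\Phi(u)=\Phi_0(n)+\Phi_1(n)y$, where $\Phi_0$ and $\Phi_1$ are as smooth as $\Phi$, and both vanish at $0$. On $U_\delta$ we have $\|w\|\le\omega r\min\{t,\theta\}$. Hence, regardless of the size of $\rho$,

$$\Phi(u)=trH[\bar y,\bar x]+O(\delta tr),\qquad \mu t=\beta r^2\rho\,(1+O(\delta)). \tag{8}$$

We first expand the linearized residual. Taylor's formula gives

$$\Phi(u)-\tfrac12\Phi'(u)u=\Phi_0(n)-\tfrac12\Phi_0'(n)n+\tfrac12\big(\Phi_1(n)-\Phi_1'(n)[n]\big)y=\tfrac12\Phi'(0)w+O(tr^2).$$

For $u^\circ:=(y+x)/2$, this implies

$$R(u,u^\circ)=\tfrac12(\Phi'(0)-\Phi'(u))w+O(tr^2)=O((t+\omega)r^2). \tag{9}$$

Furthermore,

$$\Phi'(u)(y-x)=H[n,y]-H[n,x]-H[x,y]+O(tr^2)=-r^2H[\bar x,\bar x]+O(\delta r^2).$$

For small $\delta$, every $u'\in\mathbb R^p$ has a unique representation

$$u'=u^\circ+s(y-x)+w'+x'+y',\qquad s\in\mathbb R,\quad (w',x',y')\in W\times X\times Y_0 .$$

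Set $E:=(w',tx',ry')$. We have

$$\Phi'(u)w'=\Phi'(0)w'+O(t\|w'\|),\qquad \Phi'(u)x'=H[\bar y,tx']+O(\delta t\|x'\|),$$

$$\Phi'(u)y'=\Phi_1(n)y'=H[\bar x,ry']+O(\delta r\|y'\|).$$

Adding these expansions, we arrive at

$$R(u,u')=LE-sr^2H[\bar x,\bar x]+O\big(\delta(|s|r^2+\|E\|)\big)+O((t+\omega)r^2). \tag{10}$$

The point $u^\circ$ belongs to $U_\delta\subset P$. By (8) and (9), its objective value in (2) is at most $C\chi r^2$. Hence $\|R(u,u^+)\|\le C\chi r^2$. By (3) and (10), the parameters $(s,E)$ of $u^+$ satisfy

$$|s|r^2+\|E\|\le C\chi r^2 .$$

This proves (7) with $b:=1/2-s$.

It remains to identify $b$. Consider any $u'$ with $s=O(1)$ and $E=O(r^2)$. Then $u'-u=(s-1/2)y+O(r)$, and (8) and (10) give

$$\mu\|u'-u\|=\beta r^2\big(\rho|\tfrac12-s|+O(\delta)\big),\qquad \|R(u,u')\|\ge\beta r^2\big(|s|-C\delta\big).$$

Thus the objective value at $u^+$ is at least $\beta r^2(f_\rho(s)-C\delta)$, where

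$$f_\rho(s):=N\big(|s|,\ \rho|\tfrac12-s|\big).$$

For either choice of $N$, the unique minimizer of $f_\rho$ is $s_\rho:=1/2-B(\rho)$.

Choose $\bar E$ with $\|L\bar E-H[\bar x,\bar x]\|=\beta$, and let $u'$ be the point with the parameters $(s_\rho,\,s_\rho r^2\bar E)$. Its components in $Y$, $X$, and $W$ are

$$(1-B(\rho))y+O(\theta t),\qquad B(\rho)x+O(\theta r),\qquad O(r^2).$$

Since $B(\bar\rho)\le B(\rho)\le1/2$, it follows that $u'\in U_{C\delta}\subset P$. By (10), the objective value at $u'$ is at most $\beta r^2(f_\rho(s_\rho)+C\delta)$. The optimality of $u^+$ therefore implies

$$f_\rho(s)\le f_\rho(s_\rho)+C\delta .$$

The pair $(\rho,s)$ ranges over a compact set, and $f_\rho(s)$ and $s_\rho$ are continuous. Hence $s-s_\rho\to0$ uniformly as $\delta\to0$. □

We can now classify all sequences starting in the wedge.

**Theorem 3.1** *Let (A1)–(A3) hold, and consider the Levenberg–Marquardt method with $1<\tau<4$, or the LP-Newton method. For every $\eta\in\,]0,1[$, there exists $\delta>0$ such that every sequence of the method with $u^0\in U_\delta$ is of type I, II, or III. It is of type I if $r_0\ge(1+\eta)c\,t_0^\alpha$, and of type III if $r_0\le(1-\eta)c\,t_0^\alpha$.*

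*Proof* Set $\rho_\mp:=\rho_*(1\pm\eta)^{-(4-\tau)/2}$ and $J:=[\rho_-,\rho_+]$. The two conditions on $u^0$ mean that $\rho_0\le\rho_-$ and $\rho_0\ge\rho_+$, respectively.

By (8), for small $\delta_0$ and $u\in U_{\delta_0}$,

$$\|\Phi(u)\|/t^{\alpha+1}\le2ac\,(\rho_*/\rho)^{2/(4-\tau)}.$$

We can thus fix $\bar\rho>\rho_+$ such that, for all small $\delta_0$, Lemma 3.2 applies to every point of $U_{\delta_0}$ with $\rho>\bar\rho$.

Now let $u\in U_{\delta_0}$ with $\rho\le\bar\rho$, and let $u^+\in T(u)$. By Lemma 3.3,

$$t^+=t\,(1-b+O(\theta\chi)),\qquad r^+=r\,(b+O(\theta\chi)),$$

where $b$ is uniformly close to $B(\rho)$. Hence $\rho^+/\rho-g(\rho)\to0$ uniformly as $\delta_0\to0$, where

$$g(\rho):=\Big(\frac{(1-B(\rho))^\alpha}{B(\rho)}\Big)^{(4-\tau)/2}.$$

The function $g$ is continuous and strictly increasing, and $g(\rho_*)=1$ because $q^\alpha=1-q$. Also, $B(\rho)\le B(\rho_-)<1/2$ for $\rho\ge\rho_-$. Therefore, using (7), we can fix $\delta_0>0$ and $\kappa\in\,]0,1[$ such that

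$$\rho^+\le\kappa\rho\ \text{ if }\rho\le\rho_-,\qquad \rho^+\ge\rho/\kappa\ \text{ if }\rho\ge\rho_+, \tag{11}$$

$$t/4\le t^+\le\kappa t,\qquad |\log(\theta^+/\theta)|\le C\chi,\qquad \theta^+\le\kappa\theta\ \text{ if }\rho\ge\rho_-, \tag{12}$$

$$\omega^+\le C(t+\theta)\chi\le\chi/2,\qquad \Big\|\frac{y^+}{t^+}-\frac yt\Big\|+\Big\|\frac{x^+}{r^+}-\frac xr\Big\|\le C\theta\chi . \tag{13}$$

We also take $\delta_0$ so small that all pairs of unit vectors in $Y\times X$ within $\delta_0$ of $\bar y$ and $\bar x$ satisfy (A2) and (A3).

We next show that the iterates stay in $U_{\delta_0}$ up to and including the first one with $\rho>\bar\rho$, if there is any. Let $u^0\in U_\delta$, and suppose that $u^i\in U_{\delta_0}$ and $\rho_i\le\bar\rho$ for $i=0,\dots,k$. Let $l$ be the first of these indices with $\rho_l<\rho_-$, and set $l:=k+1$ if there is none.

For $i\le l$, (12) gives $\theta_i\le\kappa^i\theta_0$. For $l\le i\le k$, (11) gives $\rho_i\le\kappa^{i-l}\rho_-$, and (13) gives

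$$\chi_{i+1}\le t_{i+1}+\rho_{i+1}+\chi_i/2 .$$

Since $t_i\le\kappa^it_0$, we conclude that

$$\sum_{i=l}^k\chi_i\le C \tag{14}$$

with $C$ independent of $k$ and $l$. By (12), it follows that $\theta_i\le C\theta_0$ for $i\le k+1$, and hence $\sum_{i=0}^k\theta_i\chi_i\le C\theta_0$. Together with (13), this shows that $u^{k+1}\in U_{C\delta}$. Choosing $\delta\le\delta_0$ with $C\delta\le\delta_0$ proves the claim by induction.

There are now three possibilities.

*The first $\rho_k$ outside $J$ is larger than $\rho_+$.* By (11), some iterate in $U_{\delta_0}$ has $\rho>\bar\rho$. By Lemma 3.2, the sequence is of type III.

*The first $\rho_k$ outside $J$ is smaller than $\rho_-$.* By (11), all subsequent values of $\rho$ are smaller than $\rho_-$, and $\sum_k\chi_k<\infty$ by (14). By (12) and (13), $\theta_k$ tends to some $\theta_*>0$, and $(y^k/t_k,x^k/r_k)$ tends to some $(y^*,x^*)$. Hence $u^k/t_k\to y^*+\theta_*x^*$. By (7), $t_{k+1}/t_k\to1/2$. The sequence is of type I.

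In view of (11), these two cases already prove the last assertion of the theorem.

*All $\rho_k$ belong to $J$.* By (12) and (13), $t_k$, $\theta_k$, and $\omega_k$ tend to zero, and $(y^k/t_k,x^k/r_k)$ tends to a pair $(y^*,x^*)$ satisfying (A2) and (A3). In particular, $u^k/t_k\to y^*\in Y$, so the sequence is neither of type I nor of type III.

Apply the last assertion of the theorem to the pair $(y^*,x^*)$, with an arbitrary $\eta$. All iterates with large $k$ lie in the corresponding wedge, and each can be regarded as a starting point. Therefore $r_k/t_k^\alpha\to c(y^*,x^*)$. Lemma 3.3, applied to the same pair, now gives $b_k\to B(\rho_*)=1-q$. Thus $t_{k+1}/t_k\to q$ and $r_{k+1}/r_k\to1-q$, and the sequence is of type II. □

Theorem 3.1 does not yet say that sequences of type II exist. We show next that they issue from the entire boundary of the domain of attraction. The argument is topological, in the spirit of Ważewski's retract principle, and allows for nonunique LP-Newton steps.

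**Theorem 3.2** *In the setting of Theorem 3.1, with $\delta$ chosen as in its proof, let $\mathcal A$ be the set of points of $U_\delta$ from which some sequence of the method converges to $\bar u$. Let $\partial\mathcal A$ be the boundary of $\mathcal A$ relative to $U_\delta$. Then every point of $\partial\mathcal A$ is the start of a sequence of type II, and satisfies*

$$\Big|\frac{r}{c\,t^\alpha}-1\Big|<\eta .$$

*Moreover, $\partial\mathcal A$ meets the ray $\bar u+t\hat y+\mathbb R_+\hat x$ for all small $t>0$ and all unit vectors $\hat y\in Y$, $\hat x\in X$ within $\delta$ of $\bar y$, $\bar x$, respectively.*

*Proof* Let $\hat u\in U_\delta$ be a point from which no sequence of type II starts. We prove that $\hat u\notin\partial\mathcal A$.

We claim that there exist a neighborhood $\Gamma$ of $\hat u$ in $U_\delta$ and an integer $m$ such that every sequence starting in $\Gamma$ has $\rho_k\notin J$ for some $k\le m$. Otherwise, there would be sequences whose starting points tend to $\hat u$ and for which $\rho$ stays in $J$ arbitrarily long. For each fixed $k$, (12) shows that their $k$th iterates eventually lie in a compact subset of $U_{\delta_0}$, on which $\Phi\ne0$ by (8). A diagonal argument and the closedness of the graph of $T$ then give a sequence starting at $\hat u$ with all $\rho_k\in J$. This sequence is of type II, a contradiction.

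Let $Z_k\subset U_{\delta_0}$ consist of the $k$th iterates of those sequences starting in $\Gamma$ for which $\rho_0,\dots,\rho_{k-1}\in J$. By backward induction, we construct continuous functions $\sigma_k:Z_k\to\{-1,1\}$ for $k=m,\dots,0$.

If $\rho(u)\notin J$, set $\sigma_k(u):=\operatorname{sign}(\rho(u)-\rho_*)$. This defines $\sigma_m$ on all of $Z_m$. If $k<m$ and $\rho(u)\in J$, then $T(u)$ is a convex subset of $Z_{k+1}$, so $\sigma_{k+1}$ is constant on it. Let $\sigma_k(u)$ be this constant.

Since $T$ is locally bounded and has a closed graph, $\sigma_k$ is continuous on $\{u\in Z_k:\rho(u)\in J\}$. By (11), the formula $\sigma_k(u)=\operatorname{sign}(\rho(u)-\rho_*)$ remains valid when $\rho(u)$ is an endpoint of $J$. So $\sigma_k$ is also continuous on $\{u\in Z_k:\rho(u)\notin\operatorname{int}J\}$. These two sets are closed in $Z_k$ and cover it, and hence $\sigma_k$ is continuous.

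By construction, all sequences starting at $u\in\Gamma$ are of type I if $\sigma_0(u)=-1$, and of type III if $\sigma_0(u)=1$. Since $\sigma_0$ is constant near $\hat u$, we obtain that $\hat u\notin\partial\mathcal A$.

The estimate on $\partial\mathcal A$ now follows from Theorem 3.1. Finally, since $\alpha>1$, for small $t$ the segment of the given ray on which $|r/(c\,t^\alpha)-1|\le\eta$ lies in $U_\delta$. One of its ends belongs to $\mathcal A$ and the other does not, so it meets $\partial\mathcal A$. □

**Remark 3.1** For $\tau=2$, we have $\alpha=2$, $\nu=1$, $q=(\sqrt5-1)/2$, and $\rho_*^j=q/2$. The coefficient of the cusp is

$$c=\frac a\beta\sqrt{\frac2q}\quad\text{(Levenberg–Marquardt)},\qquad c=\frac{2a}{\beta q}\quad\text{(LP-Newton)}.$$

The problem data and the norm affect $c$, but not $\alpha$ or $q$. As $\tau\to1$, we have $\alpha\to1$ and $q\to1/2$, while as $\tau\to4$, we have $\alpha\to\infty$ and $q\to1$.

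In the following example, the description extends to a full neighborhood of the critical solution.

**Example 3.1** As in [1, Example 3.1], let $\Phi(u):=((u_1-1)u_2,\,(u_1-1)^2)$, $P:=\mathbb R^2_+$, and $\bar u:=(1,0)$. Let $e^i$ denote the canonical basis vectors. Here $W=\{0\}$, and (A1)–(A3) hold with $\bar y=e^2$ and $\bar x=\pm e^1$. We have $H[\bar y,\bar x]=\pm e^1$ and $H[\bar x,\bar x]=2e^2$, so $a=1$ and $\beta=2$ for both the Euclidean and the maximum norm. The two wedges cover all points with $0<|u_1-1|\le\delta u_2\le\delta^2$.

To treat the other points, set $\tilde u:=u-\bar u$. Since $\Phi$ is homogeneous quadratic in $\tilde u$,

$$R(u,u^+)=\Phi'(u)(\tilde u^+-\tilde u/2).$$

On the cone $|\tilde u_1|\ge\delta|\tilde u_2|/2$, we have $\|\Phi'(u)^{-1}\|\le C_\delta/\|\tilde u\|$. Comparison with the feasible point $\bar u+\tilde u/2$ in (2) gives

$$\|\tilde u^+-\tilde u/2\|\le C_\delta'\|\tilde u\|^\tau .$$

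As $\tau>1$, the resulting changes of direction are summable, and their sum tends to zero with $\|\tilde u^0\|$. Thus, sequences starting close enough to $\bar u$ with $|\tilde u_1^0|>\delta|\tilde u_2^0|$ stay in this cone and are of type I.

Consequently, near $\bar u$, the points of $P$ that are not attracted to $\bar u$ form the cusp

$$|u_1-1|<(c+o(1))\,u_2^\alpha,\qquad c=(2\rho_*)^{-2/(4-\tau)}.$$

Its area within the distance $\varepsilon$ from $\bar u$ is $(2c/(\alpha+1)+o(1))\,\varepsilon^{\alpha+1}$. For $\tau=2$, we obtain $c=(\sqrt5-1)^{-1/2}\approx0.90$ for the Levenberg–Marquardt method, and $c=(\sqrt5+1)/2\approx1.62$ for the LP-Newton method. This identifies, near $\bar u$, the boundaries of the domains computed in [1, Figs. 2b and 3b], for the corresponding choices of $\tau$ and of the norm.

## 4 Applications to Complementarity Problems and Lagrange Systems

We now consider two classes of problems for which (A1) comes from the structure of the equation.

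### 4.1 Linear Complementarity Problems

For an affine mapping $F$, the problem $z\ge0$, $F(z)\ge0$, $z^\top F(z)=0$ can be written as (1) with

$$\Phi(z,z'):=(F(z)-z',\ z\circ z'),\qquad P:=\{(z,z'):z\ge0,\ z'\ge0\},$$

where $z'$ is a slack variable and $\circ$ is the Hadamard product. The solution set is a finite union of polyhedra.

Let $\bar u+Y$ be the affine hull of one of these polyhedra that contains $\bar u$ and is not a singleton. The quadratic mapping $\Phi$ vanishes on a relatively open subset of $\bar u+Y$, and hence on all of it. Thus $H[Y,Y]=\{0\}$, and $\Phi$ is affine on every translate of $Y$. So (A1) is automatic, and Theorems 3.1 and 3.2 apply to every pair $(\bar y,\bar x)$ satisfying (A2) and (A3).

**Example 4.1** As in [1, Example 4.2], let $F(z):=(z_1,z_1)$ and $\bar u:=0$. Then

$$\Phi(z,z')=(z_1-z_1',\ z_1-z_2',\ z_1z_1',\ z_2z_2').$$

Take $\bar y:=e^2$ and $\bar x:=e/\|e\|$, where $e:=(1,0,1,1)$. These vectors span $Y$ and $X$, and $\bar x+\bar y$ is positive, so (A3) holds even though the branch lies in the boundary of $P$. Furthermore,

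$$H[\bar y,\bar x]=e^4/\|e\|,\qquad H[\bar x,\bar x]=2e^3/\|e\|^2,\qquad \operatorname{im}L=\operatorname{span}\{e^1,e^2,e^4\}.$$

Hence (A2) holds, with $a=1/\|e\|$ and $\beta=2/\|e\|^2$ for both the Euclidean and the maximum norm.

Starting points $(z,F(z))$ with $z>0$ have $w=0$, $t=z_2$, and $r=\|e\|z_1$. For such points near the branch, the boundary of the domain of attraction is

$$z_1=(c_0+o(1))\,z_2^\alpha,\qquad c_0:=(2\rho_*)^{-2/(4-\tau)}.$$

The coefficient is the same as in Example 3.1.

### 4.2 Lagrange Systems

Consider the problem of minimizing $f(z)$ subject to $h(z)=0$, where $f$ and $h$ have locally Lipschitz-continuous third derivatives. Let $\mathcal L(z,\lambda):=f(z)+\lambda^\top h(z)$, $\Phi:=\nabla\mathcal L$, and $P:=\mathbb R^p$, and let $\bar u=(\bar z,\bar\lambda)$ solve (1). The multiplier $\bar\lambda$ is called critical [11] if the subspace

$$\mathcal N:=\{\zeta\in\ker h'(\bar z):\ \nabla^2_{zz}\mathcal L(\bar u)\zeta\in\operatorname{im}h'(\bar z)^\top\}$$

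is nontrivial. We use the Euclidean norm for both methods.

**Proposition 4.1** *Let $\ker h'(\bar z)^\top$ be spanned by a unit vector $d$, and let $\dim\mathcal N=1$. Set $G:=\sum_id_ih_i''(\bar z)$, and assume that $\zeta^\top G\zeta\neq0$ for nonzero $\zeta\in\mathcal N$.*

*Then $Y:=\{0\}\times\operatorname{span}\{d\}$ satisfies (A1), $\dim X=1$, and (A2) and (A3) hold for all unit vectors $\bar y\in Y$ and $\bar x=(\bar\zeta,\lambda')\in X$. Theorems 3.1 and 3.2 apply with $a=\|G\bar\zeta\|$ and $\beta=|\bar\zeta^\top G\bar\zeta|$. Along sequences of type II,*

$$\frac{\|\lambda^{k+1}-\bar\lambda\|}{\|\lambda^k-\bar\lambda\|}\to q,\qquad \frac{\|z^{k+1}-\bar z\|}{\|z^k-\bar z\|}\to1-q .$$

*Proof* The mapping $\Phi$ is affine in $\lambda$ and vanishes on $\bar u+Y$, which gives (A1). Assumption (A3) is trivial. The projection of $\ker\Phi'(\bar u)$ onto the primal space has the image $\mathcal N$ and the kernel $Y$. Hence $\dim X=1$, and $\bar\zeta$ spans $\mathcal N$.

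Replacing $d$ by $-d$ if necessary, let $\bar y=(0,d)$. Then

$$H[\bar y,\bar x]=(G\bar\zeta,0),\qquad \bar y^\top H[\bar x,\bar x]=\bar\zeta^\top G\bar\zeta .$$

Since $\Phi'(\bar u)$ is symmetric, its range is $W$. Suppose that $s'H[\bar y,\bar x]+sH[\bar x,\bar x]\in W$. Taking the inner product with $\bar y$ gives $s=0$, and taking it with $\bar x$ then gives $s'=0$. This proves (A2). The hyperplane $\operatorname{im}L$ is orthogonal to $\bar y$, which gives the values of $a$ and $\beta$.

Along a sequence of type II, we have $\|w^k\|=o(r_k)$ and $r_k=o(t_k)$. Therefore $\|z^k-\bar z\|/r_k\to\|\bar\zeta\|$ and $\|\lambda^k-\bar\lambda\|/t_k\to1$, and the stated limits follow. □

For $\tau=2$, the dual error along such a sequence thus contracts asymptotically by $0.618\ldots$, and the primal error by $0.381\ldots$, whatever the functions $f$ and $h$ satisfying the assumptions.

## 5 Conclusions

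Under (A1)–(A3), we have determined the asymptotic location of the boundary of the domain of attraction of a critical solution, within a wedge around a flat branch of solutions. We have also shown that this boundary carries a convergence regime of its own, with a ratio that depends only on the regularization exponent.

We have not proved that the boundary is a hypersurface, or that sequences of type II start only on it. Starting points far from the null space of the Jacobian are also outside our analysis.

Another open case is that of curved branches, or of mappings that are not affine along the branch. Additional terms then enter (9) and (10), and they may change the exponent of the cusp or the ratio. Finally, Proposition 4.1 covers only one-dimensional multiplier sets, and it would be interesting to know what replaces the golden ratio when the multiplier set has higher dimension.
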